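# Tchebycheff Scalarization without Smoothing for Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tchebycheff scalarization can reach every optimal trade-off of a multi-objective problem. Because it is nonsmooth, gradient methods oscillate on it and are only known to need $O(\epsilon^{-2})$ iterations, and smooth Tchebycheff scalarization was proposed as a remedy. We ask whether the oscillation really costs this much. For every sufficiently smooth coercive problem and almost every preference, it does not. On convex problems, plain subgradient descent needs $O(\epsilon^{-3/2})$ iterations, and $O(\epsilon^{-3/2+2/q})$ under growth of order $q$. We prove that no choice of step sizes improves these exponents. On non-convex problems, the same method finds an $\epsilon$-stationary solution in $O(\epsilon^{-3})$ iterations instead of $O(\epsilon^{-4})$. Finally, on convex problems Nesterov's method, run directly on the nonsmooth function, attains the $O(\epsilon^{-1})$ complexity for which smoothing was introduced.

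## 1 Introduction

Multi-task learning and engineering design often ask for a solution with a prescribed balance among a few smooth objectives. Tchebycheff (TCH) scalarization expresses this request by minimizing the largest weighted objective. The simplest algorithm takes a gradient step on whichever objective is currently the worst. Its iterates keep crossing the set where several objectives tie.

Lin et al. (2024) illustrate this oscillation and relate it to the $O(\epsilon^{-2})$ complexity of nonsmooth optimization. They replace the maximum by a log-sum-exp, and the resulting smooth Tchebycheff (STCH) scalarization can be solved in $O(\epsilon^{-1})$ accelerated iterations.

However, the classical hard functions behind the $\epsilon^{-2}$ bound have a number of pieces that grows with the number of iterations. In multi-objective optimization, the objectives are fixed and it is the preference that varies. This suggests a different question: *for a given problem and a typical preference, how slow is the unsmoothed scalarization?*

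**Table 1.** Iteration guarantees. Constants are omitted, as are logarithms in the first two rows. The STCH row uses a fixed smoothing parameter and the standard step size.

| | Convex | Convex, growth $q$ | Non-convex | Convex, with momentum |
|---|---|---|---|---|
| TCH, previous analyses | $\epsilon^{-2}$ | $\epsilon^{-2+2/q}$ | $\epsilon^{-4}$ | $\epsilon^{-2}$ |
| STCH | $\epsilon^{-2}$ | $\epsilon^{-2+2/q}$ | $\epsilon^{-4}$ | $\epsilon^{-1}$ |
| **TCH, this work** | $\epsilon^{-3/2}$ | $\epsilon^{-3/2+2/q}$ | $\epsilon^{-3}$ | $\epsilon^{-1}$ |

We leave the algorithms unchanged and show that the leading errors caused by oscillation cancel. Our contributions are the following.

- We show that almost every preference is regular, and that subgradient descent then satisfies a descent inequality without the usual squared-step error.
- We derive faster convex and non-convex rates, and match the convex exponents by a lower bound valid for arbitrary step sizes.
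- We prove that Nesterov's momentum accelerates the nonsmooth problem directly.

## 2 Preliminaries and Related Work for Tchebycheff Scalarization

We consider objectives $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ and a reference point $z^*\in\mathbb R^m$. The following holds throughout.

**Assumption 2.1.** *Every $f_i$ has an $L$-Lipschitz gradient, with $L>0$. The function $\max_i(f_i(x)-z_i^*)$ is positive everywhere and tends to infinity as $\|x\|\to\infty$.*

The usual shifted ideal point satisfies the positivity condition. A preference $\lambda$ is a point of the simplex with positive entries. Its TCH scalarization is

$$F(x)=\max_i h_i(x),\qquad h_i(x)=\lambda_i(f_i(x)-z_i^*).$$

We write $F^*$ for the optimal value, $X^*$ for the set of minimizers, and $I(x)=\{i:h_i(x)=F(x)\}$ for the active set. Constants $C,c>0$ and $O(\cdot)$ may depend on the problem, the preference and the starting point, but never on the number of iterations $T$.

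**Definition 2.2 (Growth).** *For $2\le q<\infty$, $F$ has growth of order $q$ if $F(x)-F^*\ge c\operatorname{dist}(x,X^*)^q$ near $X^*$. Order $q=\infty$ imposes no condition.*

**Definition 2.3 (Stationary Solution).** *A solution is $\epsilon$-stationary if it is within distance $\epsilon$ of a point $u$ at which some convex combination of the $\nabla h_i(u)$, $i\in I(u)$, has norm at most $\epsilon$.*

We study two standard algorithms. Each uses one gradient per iteration and breaks ties arbitrarily.

> **Algorithm 1 (Subgradient Descent).** For $t=0,\dots,T-1$, choose $i_t\in I(x_t)$ and set
> $$g_t=\nabla h_{i_t}(x_t),\qquad x_{t+1}=x_t-\eta_tg_t.$$

> **Algorithm 2 (Nesterov's Method).** Let $x_{-1}=x_0$. For $t=0,\dots,T-1$, let $y_t=x_t+\frac{t-1}{t+2}(x_t-x_{t-1})$, choose $i_t\in I(y_t)$ and set
> $$g_t=\nabla h_{i_t}(y_t),\qquad x_{t+1}=y_t-\eta g_t.$$

**Subgradient Methods.** For Lipschitz convex functions the optimal rate is $T^{-1/2}$ (Nemirovski & Yudin, 1983), and the last iterate can attain it (Zamani & Glineur, 2023). The remaining entries in the first row of Table 1 can be found in Johnstone & Moulin (2020), Davis & Drusvyatskiy (2019) and Tao et al. (2020). The standard analysis gains nothing from momentum, because oracle errors accumulate (Devolder et al., 2014).

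**Smoothing Approaches.** STCH is $\mu\log\sum_ie^{h_i/\mu}$, an instance of the smoothing of Nesterov (2005). With $\mu\asymp\epsilon$, its smoothness constant is of order $1/\epsilon$, so the $O(\epsilon^{-1})$ guarantee relies on momentum. Without momentum, the silver step sizes of Altschuler & Parrilo (2023) give about $\epsilon^{-1.57}$. For non-convex problems, Drusvyatskiy & Paquette (2019) reach $\tilde O(\epsilon^{-3})$ by combining smoothing with an accelerated inner loop.

**Active Manifolds.** The closest work is that of Davis, Drusvyatskiy & Jiang (2021). Near a critical point with an active manifold, they show that the projections of the iterates onto that manifold follow an inexact Riemannian gradient method. We borrow their idea of a shadow sequence. Chzhen & Schechtman (2026) combine such local descent inequalities across the strata of a semialgebraic function. Their rates measure stationarity by Riemannian gradients, which for a maximum puts no sign constraint on the multipliers.

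**Cancellation of Errors.** Bounded oscillation for linear pieces goes back to the perceptron cycling theorem (Block & Levin, 1970). The exponent $2/3$ also appears in incremental methods for smooth sums (Mishchenko et al., 2020), for which Cha et al. (2023) prove constant-step lower bounds over all orderings. In those methods the weights of the components are known, and cancellation is built into each epoch. Here the weights are unknown and the maximum selects the order.

## 3 Tchebycheff Scalarization without Smoothing

### 3.1 Oscillation under Regular Preferences

**Definition 3.1 (Regular Preference).** *A preference is regular if, at every $x$, the gradients $\nabla h_i(x)$, $i\in I(x)$, are affinely independent. For convex objectives, it is strictly regular if in addition some minimizer $x^*$ satisfies $\sum_{i\in I(x^*)}p_i^*\nabla h_i(x^*)=0$ with positive weights $p_i^*$ that sum to one.*

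Such conditions are classically generic under perturbations of the problem (Spingarn & Rockafellar, 1979). Here the preference supplies the perturbation.

**Proposition 3.2 (Almost Every Preference).** *If the objectives are of class $C^n$, then almost every preference is regular. If they are also convex, then almost every preference is strictly regular.*

The proof is in Appendix A.1. The remaining results use only Assumption 2.1 and their stated hypotheses.

The classical analysis of Algorithm 1 starts from

$$\tfrac12\|x_{t+1}-u\|^2=\tfrac12\|x_t-u\|^2-\eta_t\langle g_t,x_t-u\rangle+\tfrac12\eta_t^2\|g_t\|^2.$$

The last term accumulates and forces steps of order $\epsilon$. The next lemma removes it.

**Lemma 3.3 (Cancellation).** *Let $\lambda$ be regular and let $\mathcal K$ be compact. There are $\bar\eta,C>0$ with the following property. Suppose that Algorithm 1 has $x_0,\dots,x_T\in\mathcal K$ and $\bar\eta\ge\eta_0\ge\dots\ge\eta_{T-1}>\eta_T:=0$. Then there are numbers $V_t\in[0,C\eta_t^2]$ and points $\hat x_{t+1}$ such that, for all $t<T$ and all $u$,*

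$$i_t\in I(\hat x_{t+1}),\qquad \|\hat x_{t+1}-x_{t+1}\|\le C\eta_t,$$

$$\tfrac12\|x_{t+1}-u\|^2+V_{t+1}\le\tfrac12\|x_t-u\|^2+V_t-\eta_t\langle g_t,\hat x_{t+1}-u\rangle.\tag{1}$$

*Proof sketch.* The shadow $\hat x_{t+1}$ trades its distance to $x_{t+1}$ against a reward that grows geometrically with the number of tied objectives. If $i_t$ were inactive there, creating one more tie would be profitable. The optimal value of this trade-off supplies $V_t$. See Appendix A.2. ∎

For convex objectives, $g_t$ is an $O(\eta_t^2)$-subgradient at the shadow. The algorithm therefore behaves like a proximal point method with error $O(\eta_t^2)$, and can afford steps of order $\sqrt\epsilon$.

### 3.2 Iteration Complexity for Convex Problems

**Theorem 3.4 (Convergence of Subgradient Descent).** *Let the objectives be convex, let $\lambda$ be regular, and let $F$ have growth of order $q\in[2,\infty]$. Put $\alpha=q/(3q-4)$, with $\alpha=1/3$ for $q=\infty$. Run Algorithm 1 with*

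$$\eta_t=a(t+t_0)^{-\alpha}(1-t/T)^2.$$

*Here $a>0$ is arbitrary if $q>2$ and sufficiently large if $q=2$, and $t_0\ge1$ is sufficiently large. Neither depends on $T$. Then*

$$F(x_T)-F^*=O(T^{-2\alpha}).$$

*Proof sketch.* Inequality (1) bounds weighted averages of the shadow values. The suffix-averaging argument of Shamir & Zhang (2013) transfers the bound to the last shadow. The decaying steps bring the iterate to that shadow. See Appendix A.3. ∎

The rate is $T^{-2/3}$ in general and $T^{-2}$ under quadratic growth, against the classical $T^{-1/2}$ and $T^{-1}$. These exponents are exact.

**Theorem 3.5 (No Step Sizes Do Better).** *For every $q\in[2,\infty)$, there are two convex objectives on $\mathbb R^3$, a reference point and a starting point with the following properties. Assumption 2.1 holds. Every preference is strictly regular and gives growth of order $q$. For every preference there is $c>0$ such that, for all $T\ge1$ and all nonnegative step sizes, Algorithm 1 satisfies*

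$$F(x_T)-F^*\ge cT^{-2q/(3q-4)}.$$

*Proof sketch.* We build a valley whose walls push away from the optimum. A short step makes little progress, and a long step lands on a wall. One convex barrier function covers both cases. See Appendix A.4. ∎

The step sizes may depend on the whole problem, so the bound covers line searches and Polyak steps. Letting $q\to\infty$ shows that $2/3$ cannot be replaced by a larger exponent.

### 3.3 Acceleration without Smoothing

**Theorem 3.6 (Convergence of Nesterov's Method).** *Let the objectives be convex and let $\lambda$ be strictly regular. Take $x^*$ as in Definition 3.1 and a positive $R\ge\|x_0-x^*\|$. There is $c_*>0$ such that, whenever $0<\eta\le c_*/T$, Algorithm 2 satisfies*

$$F(x_T)-F^*\le\frac{4R^2}{\eta T^2}.$$

*In particular, $\eta=c_*/T$ gives error $O(1/T)$.*

*Proof sketch.* Each switch between objectives can inject energy. We show that the energy of the oscillation cannot keep growing once it exceeds a fixed multiple of $\eta$. Truncating it at that level gives a correction under which the injected errors telescope. See Appendix A.5. ∎

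For $F(x)=|x|+\beta x$ and momentum one, the recursion is the double-loop sigma-delta modulator of Candy (1985), whose stability is classical (Hein & Zakhor, 1993). Our proof establishes a related stability property for a slowly changing simplex of gradients.

For $q>4$, Theorems 3.5 and 3.6 give a fixed nonsmooth problem on which momentum is polynomially faster than every step-size rule for Algorithm 1.

## 4 Local and Global Optimality Guarantee

A main attraction of TCH is its ability to represent non-convex Pareto fronts. Global optimality cannot be expected in that setting, but the cancellation persists.

**Theorem 4.1 (Convergence to a Stationary Solution).** *Let $\lambda$ be regular, with possibly non-convex objectives. For every sufficiently small $a>0$, Algorithm 1 with $\eta_t=aT^{-1/3}$ has an $O(T^{-1/3})$-stationary solution among $x_0,\dots,x_{T-1}$.*

*Proof sketch.* We insert (1) into the Moreau envelope argument of Davis & Drusvyatskiy (2019). See Appendix A.6. ∎

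**The Preference Is Retained.** Pareto stationarity allows a combination of any objective gradients. Definition 2.3 allows only the active ones, so it concerns the requested trade-off.

**No Local Initialization Is Needed.** Theorems 3.4 and 4.1 hold from every starting point. They require neither isolated critical points nor positive multipliers.

## 5 Conclusion, Limitation, and Future Work

**Conclusion.** For a fixed smooth problem and almost every preference, unsmoothed TCH is polynomially faster than the general nonsmooth theory predicts. We determined the exact convex exponents of subgradient descent, improved its non-convex guarantee, and obtained the accelerated smoothing rate without smoothing.

**Limitation.** Our constants depend on how close the active gradients are to affine dependence, and the proofs allow them to grow rapidly with $m$. The STCH guarantees are uniform in these quantities, so our results do not contradict its empirical advantage. We report no experiments. Smoothing may also improve under regularity, and more elaborate algorithms can be faster (Davis & Jiang, 2022).

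**Future Work.** We do not know whether the rates in Theorems 3.6 and 4.1 are sharp for fixed problems. Stochastic gradients are another open direction.

## Appendix A: Detailed Proofs

### A.1 Proof of Proposition 3.2

**Regularity.** Fix $S=\{j_0,\dots,j_k\}$ with $k\ge1$. On the open set where $f_j>z_j^*$ for all $j\in S$, define

$$\Phi_S(x)=\left(\log\frac{f_{j_l}(x)-z^*_{j_l}}{f_{j_0}(x)-z^*_{j_0}}\right)_{l=1}^k.$$

This map is $C^n$, so its critical values form a null set by Sard's theorem. The map $\lambda\mapsto(\log(\lambda_{j_0}/\lambda_{j_l}))_l$ is a submersion on the open simplex. For almost every $\lambda$, its value is therefore a regular value of $\Phi_S$.

If $I(x)=S$, then $\Phi_S(x)$ equals this value. The rows of $D\Phi_S(x)$ are $(\nabla h_{j_l}(x)-\nabla h_{j_0}(x))/F(x)$, so they are independent. There are finitely many sets $S$.

**Strict regularity.** By scale invariance, we may let $\lambda$ range over $(0,\infty)^m$. Call a probability vector $p$ a multiplier if $\sum_ip_ih_i\ge F^*$ everywhere. A multiplier exists by the convex optimality condition. At every minimizer, it is supported on the active set and combines the gradients to zero.

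Let $E_j$ be the set of $\lambda$ for which some multiplier has $p_j=0$, although $j$ is active at every minimizer. This set is Borel: by coercivity, the first condition is closed and $\min_{X^*}h_j-F^*$ is lower semicontinuous in $\lambda$.

Take $\lambda\in E_j$ and decrease $\lambda_j$. The same multiplier shows that the optimal value cannot fall. Since $F^*>0$, the old minimizers remain optimal and now have $j$ inactive. Thus each line parallel to the $j$th axis meets $E_j$ at most once, and $E_j$ is null by Fubini's theorem.

For $\lambda\notin\bigcup_jE_j$, fix a multiplier $p$. For each $j$ with $p_j=0$, choose a minimizer at which $j$ is inactive. The average of these points, or any minimizer if there is no such $j$, has active set exactly $\operatorname{supp}p$. ∎

### A.2 Proof of Lemma 3.3

Let $\mathcal K'$ be a closed ball containing the unit neighborhood of $\mathcal K$. Let $G$ bound all $\|\nabla h_i\|$ on $\mathcal K'$.

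**Creating one more tie.** There are $H,\delta_0>0$ such that, if $w\in\mathcal K'$ and $0<\delta=F(w)-h_i(w)\le\delta_0$, then some $w'$ satisfies

$$I(w')=I(w)\cup\{i\},\qquad\|w'-w\|\le H\delta.\tag{2}$$

To see this, fix $\bar w\in\mathcal K'$ and $l_0\in I(\bar w)$. By regularity, the functions $h_l-h_{l_0}$, $l\in I(\bar w)\setminus\{l_0\}$, extend to a $C^1$ coordinate system near $\bar w$. Objectives outside $I(\bar w)$ stay a fixed amount below $F$ near $\bar w$.

For $w$ in a smaller neighborhood and small $\delta$, we thus have $I(w)\cup\{i\}\subseteq I(\bar w)$. Changing each coordinate by at most $\delta$, we can raise $h_i$ by $\delta$ relative to the other members of $I(\bar w)$ while preserving their mutual differences. This gives (2) locally, and a finite cover makes the constants uniform.

**The shadow.** Put $M_0=1+2HG(1+G)$ and $M=M_0^2+2$. Choose $\bar\eta$ with $M^{m/2}\bar\eta\le1$ and $2G(1+G)M^{m/2}\bar\eta\le\delta_0$. Define

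$$V(x,\eta)=\tfrac12\max_{w\in\mathbb R^n}\left(\eta^2M^{|I(w)|}-\|x-w\|^2\right).\tag{3}$$

The maximum is attained because $|I(w)|$ is upper semicontinuous, and $0\le V(x,\eta)\le M^m\eta^2/2$. Set $V_t=V(x_t,\eta_t)$, and let $\hat x=\hat x_{t+1}$ attain the maximum in $V(x_{t+1},\eta_t)$.

Write $\varrho=\eta_tM^{|I(\hat x)|/2}$. The maximum lies in $[0,\varrho^2]$, and $\|\hat x-x_{t+1}\|\le\varrho\le1$. The function $F-h_{i_t}$ is $2G$-Lipschitz on $\mathcal K'$ and vanishes at $x_t$. Hence

$$F(\hat x)-h_{i_t}(\hat x)\le2G(1+G)\varrho\le\delta_0.$$

If this gap were positive, (2) would give a point with one more tie within distance $M_0\varrho$ of $x_{t+1}$. Its value in the maximization (3) would be at least $(M-M_0^2)\varrho^2=2\varrho^2$, a contradiction. Thus $i_t\in I(\hat x)$.

**The inequality.** Since $V$ is nondecreasing in $\eta$, and $\hat x$ is a candidate in $V(x_t,\eta_t)$,

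$$V_{t+1}\le V(x_{t+1},\eta_t)\le V_t+\tfrac12\|x_t-\hat x\|^2-\tfrac12\|x_{t+1}-\hat x\|^2.$$

Add $\frac12\|x_{t+1}-u\|^2-\frac12\|x_t-u\|^2$ to both sides. The four squares on the right sum to $\langle x_{t+1}-x_t,\hat x-u\rangle$, which proves (1). ∎

### A.3 Proof of Theorem 3.4

**Boundedness.** Choose a minimizer $x^*$ and a ball of radius $R$ around it that contains $x_0$ and $\{F\le F^*+1\}$. Let $\mathcal K$ be the concentric ball of radius $R+1$, with gradient bound $G$. Take $t_0$ so large that $\eta_0\le\min\{1,\bar\eta,1/G,2/G^2\}$.

If $F(x_t)>F^*+1$, the classical identity shows that the step does not increase the distance to $x^*$. Otherwise, $\|x_{t+1}-x^*\|\le R+1$. So all iterates lie in $\mathcal K$.

Convexity and smoothness of $h_{i_t}$, together with $i_t\in I(\hat x_{t+1})$, give

$$\langle g_t,\hat x_{t+1}-u\rangle\ge F(\hat x_{t+1})-F(u)-\tfrac L2\|\hat x_{t+1}-x_t\|^2.$$

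By (1),

$$\eta_t\big(F(\hat x_{t+1})-F(u)\big)\le\tfrac12\|x_t-u\|^2+V_t-\tfrac12\|x_{t+1}-u\|^2-V_{t+1}+C\eta_t^3.\tag{4}$$

Put $\Delta_t=F(\hat x_t)-F^*$ and $\Psi_t=\frac12\operatorname{dist}(x_t,X^*)^2+V_t$. Taking $u$ to be the minimizer nearest to $x_t$ yields

$$\Psi_t-\Psi_{t+1}\ge\eta_t(\Delta_{t+1}-C\eta_t^2).\tag{5}$$

**The first half.** Let $k=\lfloor T/2\rfloor$ and $\beta=3\alpha-1$. We claim that $\Psi_k=O(T^{-\beta})$. For $q=\infty$, this is boundedness.

For finite $q$, the growth inequality extends to any compact set with a smaller constant. Since $\Psi_{t+1}\le\operatorname{dist}(\hat x_{t+1},X^*)^2+C\eta_t^2$, (5) gives

$$\Psi_t-\Psi_{t+1}\ge\eta_t\big(c_1\Psi_{t+1}^{q/2}-C_1\eta_t^2\big),$$

where $c_1,C_1$ do not depend on $a$ or $t_0$.

We show that $\Psi_t\le K(t+t_0)^{-\beta}$ for all $t\le k$ if $K$ is large. This holds at $t=0$. Suppose it first fails at $t+1$, and put $N=t+t_0$. Using $\beta q/2=2\alpha\le2$ and $\frac a4N^{-\alpha}\le\eta_t\le aN^{-\alpha}$, we get

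$$K\beta N^{-3\alpha}\ge\Psi_t-\Psi_{t+1}\ge\frac a4\left(\frac{c_1K^{q/2}}4-C_1a^2\right)N^{-3\alpha}.$$

For large $K$ this is impossible if $q>2$, or if $q=2$ and $ac_1>32$. The claim follows.

**The last iterate.** Constants may now depend on $a$ and $t_0$. For $k\le l<T$, define

$$\tau_l=\sum_{t=l}^{T-1}\eta_t,\qquad Q_l=\frac1{\tau_l}\sum_{t=l}^{T-1}\eta_t\Delta_{t+1}.$$

With $j=T-l$, we have $\eta_l\asymp T^{-\alpha-2}j^2$ and $\tau_l\asymp T^{-\alpha-2}j^3$. Summing (5) gives

$$Q_k\le\Psi_k/\tau_k+C\eta_k^2=O(T^{-2\alpha}).$$

For $l>k$, summing (4) with $u=\hat x_l$ gives $Q_l-\Delta_l\le C\eta_{l-1}^2(1+1/\tau_l)$. Therefore

$$Q_l-Q_{l-1}=\frac{\eta_{l-1}}{\tau_{l-1}}(Q_l-\Delta_l)\le C\left(T^{-2\alpha-4}j^3+T^{-\alpha-2}\right).$$

Summing over $l$ and using $\alpha\le1$ yields $\Delta_T=Q_{T-1}=O(T^{-2\alpha})$. Finally, $F(x_T)\le F(\hat x_T)+C\eta_{T-1}$ and $\eta_{T-1}=O(T^{-\alpha-2})$. ∎

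### A.4 Proof of Theorem 3.5

**Construction.** Let $q'=q/(q-1)$ and $r=2/q'\in[1,2)$. Define

$$A(y)=\max_{0\le w\le1}\left(wy-\frac{w^{q'}}{q'}\right),\qquad B(s,y)=\max_{|u|^r\le w\le1}\left(us-wy-\frac{u^2}2-\frac{w^{q'}}{q'}\right).$$

Both maxima are over compact convex sets and have strongly convex penalties. Hence $A$ and $B$ are convex with Lipschitz gradients. They are nonnegative and vanish at the origin. Writing $y_+=\max(y,0)$, we have $A'(y)=\min(1,y_+)^{q-1}$. Also $\nabla B=(u,-w)$, where $(u,w)$ is the maximizer.

For a constant $\theta\in(0,1/12]$ chosen below, put $D(s,y)=B(s,y)+\theta A(y)$ and

$$f_{1,2}(s,y,\xi)=\pm2(s+\xi)+D(s,y),\qquad z^*=(-1,-1),\qquad x_0=(0,1,0).$$

Let $|s|,|y|\le1$. Taking $u=0$ gives $A(y)+B(s,y)\ge A(y)+A(-y)=|y|^q/q$. Taking $u=s/5$, with $w=|u|^r$ in both maxima, gives $A(y)+B(s,y)\ge s^2/10$. By convexity, $D$ is coercive and

$$D(s,y)\ge c\min\{1,\|(s,y)\|\}^q.\tag{6}$$

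Thus Assumption 2.1 holds. With $\chi=2(s+\xi)+\lambda_1-\lambda_2$,

$$h_1=2\lambda_1\lambda_2+\lambda_1(D+\chi),\qquad h_2=2\lambda_1\lambda_2+\lambda_2(D-\chi).$$

It follows that $F^*=2\lambda_1\lambda_2$ and

$$F-F^*\ge\min(\lambda_1,\lambda_2)(D+|\chi|).\tag{7}$$

This gives growth of order $q$. The two gradients always differ in their $\xi$-coordinate, and $(\lambda_2,\lambda_1)$ is a multiplier. So every preference is strictly regular.

**A barrier.** Absorbing $\lambda_i$ into the step size, a step on either objective has the form

$$s'=s-\eta k,\qquad y'=y-\eta b,$$

where $\eta\ge0$, $1\le|k|\le3$ and $b=\theta A'(y)-w$. Define

$$\bar s=\min(1,|s|/6),\qquad\psi(s)=\frac16\int_0^{|s|}\min(1,v/6)^r\,dv,\qquad W=y+\psi(s).$$

The function $\psi$ is convex, with $|\psi'(s)|=\bar s^r/6$ and $\max(0,|s|/6-1)\le\psi(s)\le|s|/6$. The new value $W'$ satisfies

$$W'-W=-\eta\big(b+k\psi'(s)\big)+\mathcal B,\qquad\mathcal B=\psi(s')-\psi(s)-\psi'(s)(s'-s)\ge0.\tag{8}$$

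On $[-6,6]$, $\psi$ is a multiple of $|s|^{r+1}$, which is uniformly convex of order $r+1\ge2$. Since $\mathcal B$ is convex in $s'$ and $|s'-s|\ge\eta$, there is $c_0=c_0(q)>0$ with

$$\mathcal B\ge c_0\min(\eta^{r+1},\eta)\qquad\text{whenever }|s|\le3.$$

Put $\kappa=3q/2-1=(q-1)(r+1)/r$. Choose $C_0=C_0(q)$ such that $\eta y^{q-1}-c_0\eta^{r+1}\le C_0y^\kappa$ for all $\eta,y\ge0$. Then choose $y_0\in(0,1/2]$ with $y_0^{q-1}\le c_0$ and $\kappa C_0y_0^{\kappa-1}\le1$, and set $\theta=y_0/48$.

*Case 1: $|s|\ge6\min(y_+,y_+^{q/2})$.* Here $A'(y)\le\bar s^r$. We claim that $w\ge\bar s^r$, which is trivial if $s=0$.

If $s\ne0$ and $y\ge0$, then $w=|u|^r$, and $|u|$ maximizes the concave function $v|s|-v^ry-(1+r)v^2/2$ on $[0,1]$. The case assumption gives $\bar s^{r-1}y\le|s|/6$. So the derivative at $v=\bar s$ is at least $|s|(1-\frac13-\frac12)>0$, and $|u|\ge\bar s$. The claim extends to $y<0$ because $w=-\partial_yB$ is nonincreasing in $y$.

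Thus $b\le-\bar s^r/2$ and $|k\psi'(s)|\le\bar s^r/2$. By (8), $W'\ge W$.

*Case 2: Case 1 fails and $y\le y_0$.* Now $y>0$ and $|s|<6y^{q/2}\le3$. Hence $b+k\psi'(s)\le y^{q-1}\le c_0$. By (8) and the bound on $\mathcal B$, we get $W'\ge W-C_0y^\kappa$.

*Case 3: Case 1 fails and $y>y_0$.* Now $|s|<6y$ and $y'\ge y-\theta\eta$. If $\eta\le24$, then $W'\ge y_0/2$. Otherwise,

$$W'\ge y-\theta\eta+\frac{\eta-6y}6-1\ge\frac\eta{12}-1>1.$$

**Iteration.** Since $y\le W$, the three cases show that, for $W>0$,

$$W'\ge\min\left\{y_0/2,\;W-C_0\min(W,y_0)^\kappa\right\}.$$

The right side is nondecreasing in $W$. For small $c_2\in(0,y_0/2]$, the sequence $\beta_t=c_2(t+1)^{-1/(\kappa-1)}$ satisfies $\beta_t-C_0\beta_t^\kappa\ge\beta_{t+1}$. As $W_0=1$, induction gives

$$W_T\ge c_2(T+1)^{-2/(3q-4)}.$$

Finally, $W\le2\|(s,y)\|$, so (6) and (7) prove the theorem. ∎

### A.5 Proof of Theorem 3.6

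Translate $x$ and subtract a common constant from the $h_i$, so that $x^*=0$ and $F^*=0$. Put $I=I(0)$ and $a_i=\nabla h_i(0)$. Choose $\gamma>0$ with $h_j(0)\le-\gamma$ for all $j\notin I$. Let $G$ bound all gradients on the ball of radius $2R$. The constant $c_*\le1$ is chosen last.

**Step 1: The potential.** Define

$$v_t=x_t-x_{t-1},\quad\zeta_t=x_t+\tfrac{t-1}2v_t,\quad s_t=\tfrac{\eta(t+2)}2,\quad A_t=\tfrac{ts_t}2,\quad\Lambda_t=A_tF(x_t)+\tfrac12\|\zeta_t\|^2.$$

Algorithm 2 becomes

$$y_t=\frac{tx_t+2\zeta_t}{t+2},\qquad\zeta_{t+1}=\zeta_t-s_tg_t,\qquad x_{t+1}=\frac{tx_t+2\zeta_{t+1}}{t+2}.$$

We have $\Lambda_0\le R^2/2$, and it suffices to prove $\Lambda_T\le R^2$. By induction, assume that $\Lambda_t\le R^2$ for all $t<T$. For small $c_*$, all points used up to time $T$ then have norm at most $2R$, and $\|v_t\|\le8R/(t+1)$.

Define the error

$$e_t=F(x_{t+1})-F(x_t)-\langle g_t,v_{t+1}\rangle-\tfrac\eta2\|g_t\|^2.$$

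Since $i_t$ is active at $y_t$ and $\|x_{t+1}-y_t\|\le G\eta$, Lipschitz continuity and convexity give

$$F(x_{t+1})\le h_{i_t}(x_{t+1})+2G^2\eta,\tag{9}$$

$$e_t\le2G^2\eta,\qquad F(x_{t+1})-\langle g_t,x_{t+1}\rangle\le h_{i_t}(0)+2G^2\eta.\tag{10}$$

We also have

$$\tfrac12\|\zeta_{t+1}\|^2-\tfrac12\|\zeta_t\|^2=-s_t\langle g_t,x_{t+1}\rangle-A_t\langle g_t,v_{t+1}\rangle-\tfrac12s_t^2\|g_t\|^2.$$

Using $A_{t+1}-A_t\le s_t$ and $s_t^2\ge\eta A_t$, we obtain

$$\Lambda_{t+1}-\Lambda_t\le A_te_t-\gamma s_t\mathbf 1[i_t\notin I]+2G^2\eta s_t.\tag{11}$$

**Step 2: Linearization on windows.** For $\eta^{-3/5}\le t<T$, the induction hypothesis gives $F(x_t)\le4R^2\eta^{1/5}$. Smooth convexity implies

$$\sum_{i\in I}p_i^*\|\nabla h_i(x)-a_i\|^2\le2L\sum_{i\in I}p_i^*\big(h_i(x)-\langle a_i,x\rangle\big)\le2LF(x).$$

So at these times $\nabla h_i(x_t)$ is as close to $a_i$ as we wish for $i\in I$, once $c_*$ is small.

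For nonempty $S\subseteq I$, let $d_t^S=\sum_{i\in S}p^S_{t,i}\nabla h_i(x_t)$ be the point of least norm in the affine hull of these gradients. Its coefficients sum to one and may be negative. Let $P_t^S$ be the orthogonal projector onto the span of the differences of these gradients. Affine independence of the $a_i$ gives the following facts for small $c_*$:

- The quantities $p_t^S$ and $P_t^S$ are bounded Lipschitz functions of the gradients.
- Uniformly in $v$, $\|P_t^Sv\|\asymp\max_{i,j\in S}|\langle\nabla h_i(x_t)-\nabla h_j(x_t),v\rangle|$.
- We have $p_t^I\ge p^*/2$, and there is $\sigma>0$ with $\|d_t^S\|\ge\sigma$ for all $S\ne I$. This uses the positivity of $p^*$.

Define the imbalance, speed and energy of the oscillation by

$$\rho_t^S=\max_{i,j\in S}|h_i(x_t)-h_j(x_t)|,\qquad\nu_t^S=\|P_t^Sv_t\|,$$

$$N_t^S=F(x_t)-\sum_{i\in S}p^S_{t,i}h_i(x_t)+\frac{(\nu_t^S)^2}{2\eta}.$$

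A *window* is an integer interval $[\tau,\tau+K)$ with $\tau\ge\eta^{-3/5}$ and $\tau+K<T$. Its length $K$ is fixed in Step 4. Until then, $C$ is independent of $K$, while $C_K$ may depend on it.

Write $\omega$ for any scalar or vector of size at most $C_K\tau^{-2}$. Since $\tau^{-2}\le\eta^{6/5}$, choosing $c_*$ after $K$ makes every such term at most $\eta$.

Put $b_i=\nabla h_i(x_\tau)$. All points of the window are within $C_K/\tau$ of $x_\tau$, and $\eta\le1/\tau$. Hence, on the window,

$$\begin{aligned}
v_{t+1}&=v_t-\eta b_{i_t}+\omega,\\
h_i(x_{t+1})-h_i(x_t)&=\langle b_i,v_{t+1}\rangle+\omega,\\
e_t&=F(x_{t+1})-F(x_t)-\langle b_{i_t},v_{t+1}\rangle-\tfrac\eta2\|b_{i_t}\|^2+\omega.
\end{aligned}\tag{12}$$

Also $\nu_t^S=\|P_\tau^Sv_t\|+\omega$ for $\tau\le t\le\tau+K$.

**Step 3: Three estimates.** An *$S$-run* is a nonempty subinterval $J=[t_1,t_2)$ of a window on which $i_t\in S$. Call it *mixed* if it cannot be cut into two possibly empty intervals, each of which omits some member of $S$.

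*(a) If an $S$-run has $\rho^S_{t_2}+\nu^S_{t_2}\le C_K\eta$, then*

$$\sum_{t\in J}e_t=N^S_{t_2}-N^S_{t_1}-\tfrac\eta2|J|\,\|d_\tau^S\|^2+\omega.$$

By (12), the hypothesis extends to all of $[t_1,t_2]$ with a larger $C_K$. The vector $p_t^S-p_\tau^S$ has sum zero and size at most $C_K/\tau$. Therefore, replacing $p_t^S,P_t^S$ by $p=p_\tau^S$, $P=P_\tau^S$ changes $N_t^S$ by $\omega$.

With $d=d_\tau^S$, we have the orthogonal decomposition $b_i=d+Pb_i$ for $i\in S$. Now (12) gives

$$\sum_{i\in S}p_i\big(h_i(x_{t+1})-h_i(x_t)\big)=\langle d,v_{t+1}\rangle+\omega,$$

$$\frac{\|Pv_{t+1}\|^2-\|Pv_t\|^2}{2\eta}=-\langle Pb_{i_t},v_{t+1}\rangle-\tfrac\eta2\|Pb_{i_t}\|^2+\omega.$$

Thus $N^S_{t+1}-N^S_t=e_t+\frac\eta2\|d\|^2+\omega$. Summing proves (a).

*(b) A mixed $S$-run has $\nu_t^S\le C|J|\eta$ and $\rho_t^S\le C|J|^2\eta$ on $[t_1,t_2]$. Moreover,*

$$N^S_{t_1}\ge-C|J|^2\eta,\qquad N^S_{t_2}\le C|J|^2\eta.$$

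For distinct $i,j\in S$, there are $t<t'$ in $J$ with $i_t=i$ and $i_{t'}=j$. Otherwise we could cut just before the first occurrence of $i$. By (9), $h_i-h_j$ is at least $-2G^2\eta$ at $x_{t+1}$ and at most $2G^2\eta$ at $x_{t'+1}$. One of its increments is therefore at most $4G^2\eta$.

The velocity changes by at most $C\eta$ per step. So $\langle b_i-b_j,v_l\rangle\le C|J|\eta$ for every $l\in[t_1,t_2]$. Exchanging $i$ and $j$ makes this bound two-sided, which bounds $\nu^S$. Summing increments from time $t+1$ gives $h_i-h_j\ge-C|J|^2\eta$ throughout, which bounds $\rho^S$ by symmetry. The two bounds on $N^S$ follow from $F\ge h_i$ and from (9), respectively.

*(c) For every $\theta>0$, there is $C(\theta)\ge1$, independent of $K$, such that every $S$-run satisfies*

$$\sum_{t\in J}e_t\le\eta\left(C(\theta)+\theta|J|-\tfrac12|J|\,\|d_\tau^S\|^2\right).$$

We use induction on $|S|$. Let $C'\ge1$ work for all proper nonempty subsets of $S$, with parameter $\theta/2$. This requirement is vacuous for a singleton. Cut $J$ into blocks of length $B=\lceil4C'/\theta\rceil$, the last possibly shorter.

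An unmixed block $J'$ consists of at most two runs over proper subsets $S'$, and $\|d_\tau^{S'}\|\ge\|d_\tau^S\|$. It therefore contributes at most

$$\eta\left(2C'+\tfrac\theta2|J'|-\tfrac12|J'|\,\|d_\tau^S\|^2\right).$$

If there are mixed blocks, let $J''$ extend from the start of the first to the end of the last. Apply (b) to these two blocks and then (a) to $J''$. This shows that $J''$ contributes at most $\eta(CB^2+1-\frac12|J''|\|d_\tau^S\|^2)$.

The blocks outside $J''$ are unmixed, and there are at most $|J|/B+1$ of them. Adding the contributions proves (c) with $C(\theta)=2C'+CB^2+1$.

**Step 4: Telescoping.** Fix $\theta=\sigma^2/4$ and $K=\lceil8C(\theta)/\sigma^2\rceil$. Constants may now depend on $K$.

Consider a window that is an $I$-run. If it is unmixed, applying (c) to its parts gives $\sum e_t\le0$. If it is mixed, (b) gives $N^I_{\tau+K}\le M\eta$ for a constant $M$. Since $p_t^I\ge p^*/2$,

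$$N_t^I\ge\tfrac12\big(\min_{i\in I}p_i^*\big)\rho_t^I+\frac{(\nu_t^I)^2}{2\eta}.\tag{13}$$

Put $U_t=\min(N_t^I,M\eta)\in[0,M\eta]$. We claim that the window satisfies

$$\sum_{t=\tau}^{\tau+K-1}e_t\le U_{\tau+K}-U_\tau+C\tau^{-2}.\tag{14}$$

If $N^I_{\tau+K}>M\eta$, the window is unmixed, and $\sum e_t\le0\le U_{\tau+K}-U_\tau$. Otherwise, (13) allows us to apply (a), which gives (14).

Now consider a window containing a step with $i_t\notin I$. By (10), it satisfies (14) with an additional $C\eta$. After multiplication by $A_\tau$, this cost is at most $C\eta Ts_t$. For small $c_*$, the term $-\gamma s_t$ in (11) pays for it.

Within a window, (10) gives $A_te_t\le A_\tau e_t+C\eta^2T$. Also $A_\tau\tau^{-2}\le\eta$ and $\eta T\le1$. Hence every window satisfies

$$\Lambda_{\tau+K}-\Lambda_\tau\le A_\tau(U_{\tau+K}-U_\tau)+C\eta.$$

Use as many consecutive windows as possible, starting at $\lceil\eta^{-3/5}\rceil$. Since $A_t$ increases and $0\le U_t\le M\eta$, summation by parts bounds their total contribution by $A_TM\eta+C\eta T\le C\eta T$.

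By (10) and (11), any single step contributes at most $C\eta^2(t+1)^2$. The steps before $\lceil\eta^{-3/5}\rceil$ thus contribute at most $C\eta^{1/5}$. At most $K$ further steps remain, and they contribute at most $C\eta^2T^2$. Altogether,

$$\Lambda_T\le R^2/2+C\big(c_*^{1/5}+c_*\big)\le R^2$$

for small $c_*$. This closes the induction, and $F(x_T)\le R^2/A_T\le4R^2/(\eta T^2)$. ∎

### A.6 Proof of Theorem 4.1

Let $E(x)=\min_u\{F(u)+L\|x-u\|^2\}$, and let $u_t$ attain the minimum at $x_t$. The optimality condition says that $2L(x_t-u_t)$ is a convex combination of the active gradients at $u_t$. It therefore suffices to show that $\min_{t<T}\|x_t-u_t\|=O(T^{-1/3})$.

The function $E$ is coercive. Let $\mathcal K$ be the closed unit neighborhood of $\{E\le E(x_0)+1\}$, with gradient bound $G$. Take $a\le\min(1,\bar\eta,1/G)$, and write $\eta=aT^{-1/3}$.

Suppose that $E(x_t)\le E(x_0)+1$ for all $t<k$, where $1\le k\le T$. Then $x_0,\dots,x_k\in\mathcal K$, so Lemma 3.3 applies to this part of the run. Smoothness and the minimality of $u_t$ give

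$$\begin{aligned}
\langle g_t,\hat x_{t+1}-u_t\rangle&\ge F(\hat x_{t+1})-F(u_t)-\tfrac L2\|\hat x_{t+1}-x_t\|^2-\tfrac L2\|u_t-x_t\|^2\\
&\ge\tfrac L2\|u_t-x_t\|^2-\tfrac{3L}2\|\hat x_{t+1}-x_t\|^2.
\end{aligned}$$

Use (1) with $u=u_t$, together with $E(x_{t+1})\le F(u_t)+L\|x_{t+1}-u_t\|^2$. We obtain

$$E(x_{t+1})+2LV_{t+1}\le E(x_t)+2LV_t-L^2\eta\|x_t-u_t\|^2+C\eta^3.$$

Summing over $t<k$ yields

$$E(x_k)+L^2\eta\sum_{t<k}\|x_t-u_t\|^2\le E(x_0)+C(a^2+a^3)\le E(x_0)+1$$

for small $a$. By induction this holds for $k=T$. Since $E\ge F^*$,

$$\min_{t<T}\|x_t-u_t\|^2\le\frac{E(x_0)-F^*+1}{L^2a\,T^{2/3}}.\qquad∎$$
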